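\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\Imb}{\mathrm{Imb}}

\title{Computational Limits of Outcome-Blind Weighting for ATT Marginal Hazard-Ratio Estimation: A Reduction from Noisy Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weights for external controls are often required to be fixed before any outcome is seen. We ask whether machine learning on the covariates alone can make such weights accurate for weighted Cox regression. We assume a Cox model for control survival with $M$ sub-Gaussian covariates and bounded coefficient norm, marginal proportional hazards, independent censoring, and a covariate density ratio that is bounded but otherwise arbitrary. Weights are nonnegative and normalized, and error is measured in the worst case over the model. We first prove, unconditionally, that polynomial-time blind weights with a polynomial convergence rate exist if and only if a polynomial-time blind test for prognostic imbalance exists. Either would solve learning parity with noise in time $e^{O(\sqrt M)}$. Under the conjectured hardness of sparse noisy parity, the best error of polynomial-time blind weights in a trial of size $n_1$ is $\exp\{-\Theta(\sqrt{\log n_1/\log M})\}$, for $M\le n_1\le e^{\sqrt M}$ and between $n_1$ and polynomially many controls. Balancing low-order moments attains this rate. Under the same conjecture, every polynomial-time blind method therefore fails to be uniformly consistent when $n_1$ is a fixed power of $M$. In contrast, polynomial-time calibration on a prognostic score fitted to $\max(M^2,M\sqrt{n_1})$ additional controls has error $O(n_1^{-1/2})$.
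\end{abstract}

\section{Introduction}
An externally controlled survival trial compares treated patients with controls taken from a registry or an earlier study. The usual analysis reweights the controls to resemble the trial cohort and then fits a Cox regression on treatment alone. Its target is the marginal hazard ratio in the trial population, an analogue of the average treatment effect on the treated (ATT). Because the weights determine the answer, an influential design principle requires that they be chosen without access to outcomes \citep{rubin,yue}. We call such weights \emph{outcome-blind}.

The MEC-Cox method of \citet{lkk}, which builds on the machine-learning-assisted entropy calibration of \citet{lk}, departs from this principle. It calibrates propensity-score weights on survival predictions learned from the external outcomes. Prognostic scores enter study design in related ways in \citet{hansen}, \citet{aikens} and \citet{jz}. The consistency theorem for MEC-Cox assumes a consistent propensity learner, so the prognostic basis appears there as a device for reducing variance. Its authors leave open the trade-off between transport and prognostic balance, and they ask for suitable diagnostics. Behind both issues is a more basic question. Are the outcomes needed at all, or could a sufficiently good learner replace them?

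Existing theory suggests that little is lost by blinding. Blind calibration is efficient in fixed dimension under smoothness \citep{chan}, and it is doubly robust for linear outcome models \citep{zhao}. In general, its bias is controlled by the largest imbalance over the outcome class \citep{benmichael,bruns}. For Cox outcomes this gives error $\sqrt{M/n_1}$ with $M$ covariates and $n_1$ trial patients. The negative results that we know concern particular methods \citep{abadie}, experimental design over smoothness classes \citep{cytrynbaum}, or the NP-hardness of particular balancing programs \citep{sauppe}. None bounds the error of every feasible weighting algorithm.

In this paper we show that the outcomes are needed for computational reasons, provided that noisy parity is as hard as conjectured. We assume a linear Cox model for control survival with bounded coefficient norm, sub-Gaussian covariates, independent censoring and marginal proportional hazards. The propensity score is restricted only by positivity. The results are as follows.
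\begin{enumerate}[leftmargin=1.5em]
\item Constructing accurate blind weights is polynomial-time equivalent to testing for prognostic imbalance without outcomes. This needs no complexity assumption.
\item A polynomial-time blind method with any polynomial convergence rate would solve learning parity with noise in time $e^{O(\sqrt M)}$. Under the sparse parity conjecture, the best polynomial-time blind error is $\exp\{-\Theta(\sqrt{\log n_1/\log M})\}$ in the range of Theorem~\ref{thm:lower}. Moment balancing attains this rate, so no boosted, Bayesian or neural propensity learner can improve its form.
\item A polynomial-time prognostic calibration in the style of MEC-Cox has error $O(n_1^{-1/2})$ once $\max(M^2,M\sqrt{n_1})$ external outcomes are set aside and unblinded. It uses no propensity model.
\end{enumerate}

Several ingredients come from learning theory. \citet{kkms} related agnostic learning of half-spaces to noisy parity and to polynomial regression. Statistical-query lower bounds for smooth links are in \citet{goel} and \citet{dkpz}. Turning a tester into a predictor, and boosting predictors into weights, are also known techniques \citep{ttv,hebert,kothari,kim}. We need the opposite direction, from weights to a tester. This direction is not automatic: a single predictor that balances a class need not yield a learner for it \citep{casacuberta}. Our two new steps are a linearization of the Cox score that holds for arbitrary weights and a replication argument that converts any weighting algorithm into a test.

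Section~\ref{sec:setting} gives the setting. Section~\ref{sec:limits} presents the equivalence and the lower bounds, Section~\ref{sec:basis} compares three calibration bases, and Section~\ref{sec:discussion} concludes. All proofs are in the Appendix.

\section{Outcome-Blind Weighting for the Marginal Hazard Ratio}\label{sec:setting}
\subsection{Externally controlled setting and estimand}
\paragraph{Observed data.}
There are two independent i.i.d.\ samples: a trial cohort $\mathcal I_1$ of size $n_1$ with $A=1$, and an external cohort $\mathcal I_0$ of size $n_0$ with $A=0$. The covariates $X\in\mathbb R^M$, $M\ge2$, have law $P_a$ in cohort $a$. With potential event times $T^0,T^1$ and censoring time $C$, we observe $X$, $Y=\min(T^A,C)$ and $\delta=I(T^A\le C)$. We write $Pg=\int g\,dP$ and let $\mathbb P_1$ be the empirical law of the trial covariates.

\paragraph{Assumptions.}
Fix an integer $K\ge2$. The model $\mathcal P_M$ consists of all laws with the following properties.
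\begin{enumerate}[leftmargin=1.5em,label={}]
\item \textbf{\textit{A1. Transportable Cox model.}} In both cohorts, $\Pr(T^0>t\mid X)=S(t\mid X)=\exp\{-\Lambda(t)e^{\beta^\top X}\}$. Here $\Lambda$ is continuous, $\Lambda(0)=0$, $K^{-1}\le\Lambda(1)\le K$, and $\|\beta\|\le K$.
\item \textbf{\textit{A2. Positivity.}} The density ratio $q=dP_1/dP_0$ exists and is at most $K$.
\item \textbf{\textit{A3. Covariates.}} Under $P_0$, $\operatorname{Cov}(X)\succeq K^{-1}I$ and $\E\exp\{(v^\top X/K)^2\}\le2$ for all unit vectors $v$. Each coordinate is a rational number of at most $KM$ bits.
\item \textbf{\textit{A4. Censoring.}} Within each cohort, $C\in[0,1]$ is independent of $(T^0,T^1,X)$, and $\Pr(C=1)\ge K^{-1}$.
\item \textbf{\textit{A5. Marginal proportional hazards.}} The curves $S^a(t)=\Pr(T^a>t\mid A=1)$ satisfy $S^1=(S^0)^{\exp\theta}$ on $[0,1]$, with $|\theta|\le K$.
\end{enumerate}
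The estimand is the ATT marginal log-hazard ratio $\theta$. The bit length in A3 serves only to give running time a meaning. The constants $c,\kappa>0$ and those implicit in $\lesssim$ may change from line to line. They depend only on $K$, except in statements about a given algorithm, where they may also depend on that algorithm.

\subsection{The weighted Cox estimator and its risk}
Trial patients have equal weights. Controls have weights $w_i\ge0$ with $\sum_{i\in\mathcal I_0}w_i=1$; the normalized weights of \citet{lkk} are $n_1w_i$. Put
\[
R_0(t)=\sum_{i\in\mathcal I_0}w_iI(Y_i\ge t),\qquad F_0(t)=\sum_{i\in\mathcal I_0}w_i\delta_iI(Y_i\le t),
\]
and let $R_1,F_1$ be the corresponding trial averages. The weighted Cox score divided by $n_1$ is
\begin{equation}\label{eq:score}
U(\vartheta)=\int_{(0,1]}\frac{R_0\,dF_1-e^\vartheta R_1\,dF_0}{R_0+e^\vartheta R_1}.
\end{equation}
Let $\widehat\theta$ be a root of $U$, with $\widehat\theta=\infty$ if there is none. The \emph{risk} of a rule for choosing $w$ is
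\[
\Risk(w)=\sup_{\mathcal P_M}\E\min\{|\widehat\theta-\theta|,1\}.
\]

\subsection{Blind rules and blind diagnostics}
\paragraph{Blind rules.}
A rule is \emph{blind} if $w$ is a function of the covariates of both cohorts and an independent random seed. This covers normalized odds weights from any propensity learner, matching of all trial patients, kernel and adversarial balancing, and Bregman calibration on any basis built without outcomes. A rule is \emph{polynomial-time} if one randomized algorithm computes it in worst-case time polynomial in $(M,n_1,n_0)$. It has a \emph{polynomial rate} if, for some $c>0$ and $\kappa\ge1$,
\[
\Risk(w)\le M^\kappa n_1^{-c}\qquad\text{whenever } n_0\ge n_1^\kappa .
\]
This is a weak requirement. The exponent $c$ may be tiny, and the external cohort may be polynomially larger than the trial.

\paragraph{Blind diagnostics.}
Let $\mathcal G=\{x\mapsto\exp(-\lambda e^{b^\top x}):0\le\lambda\le K,\ \|b\|\le K\}$ and
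\[
d(P,P')=\max_{g\in\mathcal G}|Pg-P'g|.
\]
This is the largest difference in control survival that two covariate laws can produce under A1. A \emph{$\Delta$-diagnostic} receives independent covariate draws from $P_0$, $P$ and $P'$, where $P_0$ satisfies A3 and $P,P'\le KP_0$. It must raise a flag with probability at most $1/3$ if $P=P'$, and with probability at least $2/3$ if $d(P,P')\ge\Delta$. A \emph{polynomial-time diagnostic} is one algorithm that does this for every $M$ and $\Delta\in(0,1]$, in worst-case time polynomial in $(M,1/\Delta)$.

\section{Computational Limits of Outcome-Blind Weighting}\label{sec:limits}
\subsection{From hazard-ratio accuracy to prognostic balance}
The score \eqref{eq:score} is nonlinear in $w$. A rule might therefore distort the control curve and still obtain the right hazard ratio, because errors at different times cancel. The first result shows that a blind rule cannot rely on such cancellation.

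\begin{proposition}\label{prop:linear}
There is $\kappa_1\ge1$, depending only on $K$, such that for every blind rule, all $P_0,P_1$ satisfying A2 and A3, and every $g\in\mathcal G$,
\[
\E\Big|\sum_{i\in\mathcal I_0}w_ig(X_i)-P_1g\Big|\le\kappa_1\{\Risk(w)+n_1^{-1/2}\}.
\]
\end{proposition}

No bound on the weights or on their effective sample size is assumed. The proof uses the fact that blind weights must serve every censoring distribution at once.

\subsection{Equivalence of weighting and diagnosis}
A blind rule defines the following \emph{replication test}. Draw one external sample of size $n_0$ from $P_0$ and hold it fixed. Run the rule on $N=\lceil48^2n_0/\Delta^2\rceil$ independent trial samples from $P$, and average the resulting weight vectors. Do the same with $P'$. Raise a flag if the two averages are more than $\Delta/4$ apart in $\ell_1$.

\begin{theorem}\label{thm:equiv}
In the model A1--A5, the following statements hold.
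\begin{enumerate}[label=(\roman*)]
\item If a blind rule satisfies $24\kappa_1\{\Risk(w)+n_1^{-1/2}\}\le\Delta$, then its replication test is a $\Delta$-diagnostic.
\item A polynomial-time blind rule with a polynomial rate exists if and only if a polynomial-time diagnostic exists.
\end{enumerate}
\end{theorem}

The replication test never identifies the direction in which the cohorts differ. It only checks whether the algorithm responds to the difference, and an accurate algorithm must respond.

\subsection{Lower bounds from noisy parity}
\paragraph{The parity problem.}
For $J\subseteq\{1,\dots,M\}$ let $\chi_J(x)=\prod_{j\in J}x_j$. In the problem $\Par(M,k)$ one receives i.i.d.\ pairs $(X,B)$, with $X$ uniform on $\{-1,1\}^M$ and $B\in\{-1,1\}$. Either $B$ is an independent fair sign, or $\Pr\{B=\chi_J(X)\mid X\}=3/4$ for an unknown $J$ with $1\le|J|\le k$. The task is to decide which, with error probability at most $1/3$ in every case.

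Resampling coordinate $j$ turns the second case into the first exactly when $j\in J$. A solver therefore also recovers $J$ with $O(M\log M)$ calls, so this is the usual problem of learning parity with noise. We use two unproved hypotheses.
\begin{enumerate}[leftmargin=1.5em,label={}]
\item \textbf{\textit{H1. Noisy parity.}} No randomized algorithm solves $\Par(M,M)$ in time $e^{O(\sqrt M)}$.
\item \textbf{\textit{H2. Sparse noisy parity.}} There is $c_0>0$ such that, for all large $M$ and all $k\le\sqrt M$, every randomized circuit solving $\Par(M,k)$ has size at least $M^{c_0k}$.
\end{enumerate}
Hardness at the level of H1 is assumed in cryptography \citep{yu}. The algorithm of \citet{bkw} takes time $2^{O(M/\log M)}$, far above that level. H2 is the sparse parity conjecture in its circuit form. The improvements on exhaustive search that we know change only the constant in the exponent \citep{valiant}.

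\begin{theorem}\label{thm:lower}
In the model A1--A5, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If there is a polynomial-time blind rule with a polynomial rate, or a polynomial-time diagnostic, then $\Par(M,M)$ can be solved in time $e^{O(\sqrt M)}$. Under H1, neither exists.
\item Assume H2. Fix a polynomial-time blind rule and $\gamma\ge1$. There is $\kappa$, depending on $K,c_0,\gamma$ and the rule, such that
\[
\Risk(w)\ge\exp\Big\{-\kappa\sqrt{\log n_1/\log M}\Big\}
\]
for all large $M$ and all sample sizes with $M\le n_1\le n_0\le n_1^\gamma$ and $\log n_1\le\sqrt M$. In particular, the risk stays bounded away from zero as $M\to\infty$ if $n_1$ is a fixed power of $M$.
\end{enumerate}
\end{theorem}

\paragraph{The hard laws.}
The lower bounds on risk use only laws of a simple form. The external covariates are independent fair signs, and $q=1\pm\chi_J/2$. The propensity score is thus a logistic model with one interaction term, and the true odds weights differ by a factor of at most three. Control survival is exponential with main effects only, $\beta=|J|^{-1/2}1_J$. Finally $T^1=T^0$, so any estimated effect is spurious.

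It is not enough to observe that these two cohorts are hard to tell apart. The estimator also reads the control outcomes, which reveal $J$, and the weights could encode the whole trial sample. Proposition~\ref{prop:linear} removes the outcomes from the problem. The replication test then removes the need to know $J$.

\section{Choice of Calibration Basis}\label{sec:basis}
\paragraph{Calibration step.}
Take a set of $N_0\ge n_1$ controls. Let $\mathcal W$ consist of the weight vectors supported on this set with $w_i\le2K/N_0$. For a family $\mathcal H$ of vector-valued basis functions, put
\[
\Imb(w)=\sup_{h\in\mathcal H}\Big\|\sum_iw_ih(X_i)-\mathbb P_1h\Big\|.
\]
Without consulting further outcomes, choose any $\widehat w\in\mathcal W$ such that
\begin{equation}\label{eq:cal}
\Imb(\widehat w)\le\min_{w\in\mathcal W}\Imb(w)+n_1^{-1/2}.
\end{equation}
As in MEC-Cox, one may take a Bregman projection of baseline odds weights onto this convex set. The risk bounds below hold for every choice. The running times refer to finding one solution of \eqref{eq:cal} by convex programming.

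\paragraph{A prognostic basis.}
Unblind $m\ge2$ pilot controls, give them weight zero, and form $\lfloor m/2\rfloor$ disjoint pairs. Suppose one member of a pair has an observed event strictly before the other's observed time. Then let $D$ be that member's covariate vector minus the other's. Otherwise let $D=0$. Let $\widehat\beta$ minimize the average of $\log(1+e^{-b^\top D})$ over $\|b\|\le K$, to within $1/m$. This is the Cox partial likelihood stratified by pair. Define
\begin{equation}\label{eq:prog}
h_z(x)=I(\widehat\beta^\top x\le z)\,(1,\ x/\sqrt M),\qquad z\in\mathbb R.
\end{equation}
The first component balances the distribution of the fitted prognostic score. The others balance the directions in which that score may be wrong, following the idea of \citet{athey} and \citet{tan}.

\begin{theorem}\label{thm:upper}
Assume A1--A5 and let $\widehat w$ satisfy \eqref{eq:cal}.
\begin{enumerate}[label=(\roman*)]
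\item \textbf{Half-spaces.} If $\mathcal H$ consists of all half-space indicators, the rule is blind and $\Risk(\widehat w)\lesssim\sqrt{M/n_1}$.
\item \textbf{Moments.} Suppose $\log n_1\le M$. Let $\mathcal H$ consist of the single map $h(x)=(x^{\otimes j})_{j=0}^k$, with $k=\lfloor c_1\log n_1/\log M\rfloor$ for a small $c_1=c_1(K)>0$. The rule is blind and polynomial-time, and
\[
\Risk(\widehat w)\lesssim\exp\Big\{-c\sqrt{\log n_1/\log M}\Big\}.
\]
\item \textbf{Prognostic score.} Suppose $n_0-m\ge n_1$, and use the basis \eqref{eq:prog} on the controls outside the pilot. The rule is polynomial-time, and
\[
\Risk(\widehat w)\lesssim\frac1{\sqrt{n_1}}+\frac M{\sqrt{mn_1}}+\frac Mm .
\]
In particular, $\Risk(\widehat w)\lesssim n_1^{-1/2}$ when $m\ge\max(M^2,M\sqrt{n_1})$.
\end{enumerate}
\end{theorem}

Part (i) is the standard balancing bound. It shows that the obstacle in Theorem~\ref{thm:lower} is computational. Part (ii) matches that theorem up to the constant in the exponent. Under H2, for a small fixed accuracy $\varepsilon$ and large $M$, polynomial-time blind weighting with polynomially many controls thus needs a trial of size $M^{\Theta(\log^2(1/\varepsilon))}$. By part (iii), prognostic calibration needs $O(\varepsilon^{-2})$ trial patients and $O(M^2+\varepsilon^{-2})$ controls.

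\section{Discussion}\label{sec:discussion}
The results give the prognostic basis of MEC-Cox a role beyond variance reduction. Take $n_1=M^\gamma$ with $\gamma\ge2$, and $n_0=2n_1$. Under H2, no polynomial-time combination of a propensity learner, an outcome-free basis and a Bregman generator is uniformly consistent. With the basis \eqref{eq:prog} fitted to half of the controls, calibration has error $O(n_1^{-1/2})$. The trial outcomes and the outcomes of all weighted controls can remain sealed. The results also limit what can be expected of diagnostics. Under H1, no polynomial-time test on covariates alone detects all prognostic imbalance, which supports the use of outcome-informed balance tests \citep{bicalho}.

The scope has several limits. The lower bounds on risk are conditional on H1 or H2, although the reductions and the upper bounds are not. The lower bounds are worst-case and asymptotic, with unoptimized constants, and we make no claim about the size of the bias in a particular trial. They do not apply when a tractable propensity model is known to be correct. They also do not cover analyses that use the covariates again after unblinding, such as augmented estimators. Finally, Theorem~\ref{thm:upper}(iii) gives a rate but no limiting distribution, and we have not determined the smallest pilot that suffices.

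\appendix
\section{Proofs and Technical Details}
\subsection{Preliminaries}
\paragraph{A maximal inequality.}
Let $(Z_i,V_i)$ be independent pairs, with $Z_i$ real and $V_i$ in a Euclidean space. Then
\begin{equation}\label{eq:max}
\E\sup_z\Big\|\sum_i\big[V_iI(Z_i\le z)-\E\{V_iI(Z_i\le z)\}\big]\Big\|^2\le16\sum_i\E\|V_i\|^2 .
\end{equation}
To see this, symmetrize, condition on the pairs, order them by $Z_i$, and apply Doob's inequality.

\paragraph{Population curves.}
Let $G_a(t)=\Pr(C\ge t\mid A=a)$, $r_a=G_aS^a$ and $f_a(t)=-\int_0^tG_a\,dS^a$. A2 and A3 give $P_1(|\beta^\top X|\le\kappa)\ge1/2$. Hence $c\le S^0(1)\le1-c$, and $r_a\ge c$ on $[0,1]$. Put $D_a=\|R_a-r_a\|_\infty+\|F_a-f_a\|_\infty$, with norms over $[0,1]$. By \eqref{eq:max},
\begin{equation}\label{eq:D1}
\E D_1\lesssim n_1^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:risk}
Suppose $w$ depends only on the covariates, a random seed, and the outcomes of a fixed set of controls that receive weight zero. Put $S_w(t)=\sum_iw_iS(t\mid X_i)$. Then
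\[
\E\min\{|\widehat\theta-\theta|,1\}\lesssim\E\|S_w-S^0\|_\infty+\E\|w\|_2+n_1^{-1/2}.
\]
\end{lemma}
\begin{proof}
Given the inputs of the rule, $R_0(t)$ and $F_0(t)$ have means $G_0(t)S_w(t)$ and $-\int_0^tG_0\,dS_w$. Applying \eqref{eq:max} conditionally and integrating by parts gives $\E D_0\lesssim\E\|w\|_2+\E\|S_w-S^0\|_\infty$.

Let $u$ be \eqref{eq:score} with $(r_a,f_a)$ in place of $(R_a,F_a)$. By A5,
\[
u(\vartheta)=(e^\theta-e^\vartheta)\int_0^1\frac{r_0r_1}{r_0+e^\vartheta r_1}\,d(-\log S^0).
\]
So $u(\theta-x)\ge cx$ and $u(\theta+x)\le-cx$ for $0\le x\le1$. Suppose $D_0+D_1$ is below a small constant and $|\vartheta-\theta|\le1$. Replacing $R_a$ by $r_a$ changes the integrands in \eqref{eq:score} by $O(D_0+D_1)$. The new integrands have variation $O(1)$, so replacing $F_a$ by $f_a$ costs the same order. Thus $|U(\vartheta)-u(\vartheta)|\lesssim D_0+D_1$. Since $U$ is continuous and nonincreasing, it has a root, and every root is within $O(D_0+D_1)$ of $\theta$. For larger $D_0+D_1$ the same bound on the truncated loss is trivial. Now use \eqref{eq:D1}.
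\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}
\paragraph{A family of censoring laws.}
Let $g(x)=\exp(-\lambda e^{b^\top x})$. Choose $\beta=b$, $\Lambda(t)=Kt$ and $T^1=T^0$. Then $\theta=0$ and $g=S(t_0\mid\cdot)$ with $t_0=\lambda/K$. Write $S=S^0$. This function is continuously differentiable and at least $c$ on $[0,1]$, and A2 and A3 bound its hazard $\mu=-S'/S$ by a constant.

Let $C=1$ for the controls. For $t\in[0,1]$, let the trial censoring time equal $t$ or $1$ with probability $1/2$ each. All these laws belong to $\mathcal P_M$. Define
\[
R(s)=\sum_iw_iI(T_i^0>s),\qquad Z=R/S .
\]
Because the rule is blind, the law of $R$ does not depend on $t$. Denoting left limits by a minus sign, we have on $(0,1]$
\[
R_0=R_-,\qquad F_0=1-R,\qquad S\,dZ=dR+R\mu\,ds,\qquad 0\le Z\le\kappa,
\]
and $Z(0)=1$.

\paragraph{The score at the true value.}
The function $U$ is bounded by one and has Lipschitz constant at most $1/2$. Hence $|U(0)|\le\min\{|\widehat\theta|,1\}$. Let $U_t^*$ be $U(0)$ with $(R_1,F_1)$ replaced by $(r_1,f_1)$. Wherever $R_0+R_1>0$,
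\[
\Big|\frac{R_0}{R_0+R_1}-\frac{R_0}{R_0+r_1}\Big|\le\frac{|R_1-r_1|}{r_1}.
\]
Also $R_0/(R_0+r_1)$ has variation $O(1)$ for every $w$, because $r_1\ge c$. Therefore $|U(0)-U_t^*|\lesssim D_1$, and $\E|U_t^*|\lesssim\Risk(w)+n_1^{-1/2}$ by \eqref{eq:D1}.

Substituting $r_1=G_1S$ and $df_1=G_1S\mu\,ds$ gives
\[
U_t^*=\int_{(0,1]}\frac{G_1}{Z_-+G_1}\,S\,dZ,
\]
where $G_1=1$ on $(0,t]$ and $G_1=1/2$ on $(t,1]$. Consequently
\[
V(t):=U_t^*-U_0^*=\int_{(0,t]}\phi(Z_-)S\,dZ,\qquad\phi(z)=\frac z{(1+z)(1+2z)},
\]
satisfies $\sup_t\E|V(t)|\lesssim\Risk(w)+n_1^{-1/2}$.

\paragraph{A pathwise inequality.}
We claim that
\begin{equation}\label{eq:path}
|Z(t_0)-1|\lesssim\mathcal V:=|V(t_0)|+\int_0^{t_0}|V(t)|\,dt .
\end{equation}
The function $V$ starts at zero and is bounded by two. It has finitely many jumps, all downward, and between them $0\le V'\le\kappa$. Let $\Phi(v)=v|v|/2$. The total increase of $\Phi(V)$ on $[0,t_0]$ is $\int_0^{t_0}|V|V'\,dt\lesssim\mathcal V$, and its net change is $O(\mathcal V)$. Its total variation is therefore $O(\mathcal V)$. A jump of $V$ of size $j$ changes $\Phi(V)$ by at least $j^2/4$. It follows that
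\begin{equation}\label{eq:jumps}
\sup_{t\le t_0}V(t)^2+\sum_{t\le t_0}\{V(t)-V_-(t)\}^2\lesssim\mathcal V .
\end{equation}

Let $t^*=\min[t_0,\inf\{t:Z(t)\le1/2\}]$. On $(0,t^*]$ we have $Z_-\ge1/2$, so $\phi(Z_-)S\ge c$. By \eqref{eq:jumps}, the squared jumps of $Z$ on this interval sum to $O(\mathcal V)$. Put $\Psi(z)=\int_1^z\phi$. On the range of $Z$, the derivative $\phi'$ is bounded and $|\Psi(z)|\ge c|z-1|$. The chain rule and integration by parts give
\[
\Psi\{Z(t^*)\}=\int_{(0,t^*]}\frac{dV}{S}+O(\mathcal V)=\frac{V(t^*)}{S(t^*)}-\int_0^{t^*}\frac{V\mu}{S}\,dt+O(\mathcal V).
\]
Hence $|Z(t^*)-1|\lesssim|V(t^*)|+\mathcal V$. If $t^*=t_0$, this is \eqref{eq:path}. Otherwise $Z(t^*)\le1/2$, and \eqref{eq:jumps} gives $1\lesssim\sqrt{\mathcal V}+\mathcal V$. Then $\mathcal V\ge c$, and \eqref{eq:path} holds because $Z$ is bounded.

\paragraph{Conclusion.}
Taking expectations in \eqref{eq:path} gives $\E|R(t_0)-S(t_0)|\lesssim\Risk(w)+n_1^{-1/2}$. Given the covariates and $w$, the mean of $R(t_0)$ is $\sum_iw_ig(X_i)$. Since $S(t_0)=P_1g$, Jensen's inequality finishes the proof. \qed

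\subsection{Proof of Theorem~\ref{thm:equiv}}
\paragraph{Part (i).}
Let $\bar w$ and $\bar w'$ be the conditional means of $w$ given the external covariates, under the trial laws $P$ and $P'$. Because $\sum_iw_i^2\le1$, the average of $N$ runs has expected $\ell_1$ distance at most
\[
\sum_i(\E w_i^2/N)^{1/2}\le(n_0/N)^{1/2}\le\Delta/48
\]
from its conditional mean. By Markov's inequality, the two Monte Carlo errors total at most $\Delta/4$ with probability at least $5/6$. If $P=P'$, then $\bar w=\bar w'$ and no flag is raised on this event.

Now suppose $|Pg-P'g|\ge\Delta$ for some $g\in\mathcal G$. Proposition~\ref{prop:linear} and Jensen's inequality give
\[
\E\Big\{\Big|\sum_i\bar w_ig(X_i)-Pg\Big|+\Big|\sum_i\bar w_i'g(X_i)-P'g\Big|\Big\}\le\frac\Delta{12}.
\]
With probability at least $5/6$ the quantity in braces is below $\Delta/2$. Since $|g|\le1$, we then have $\|\bar w-\bar w'\|_1>\Delta/2$. The flag is therefore raised with probability at least $2/3$.

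\paragraph{Part (ii): from weights to a diagnostic.}
A rule with a polynomial rate meets the condition of part (i) at sample sizes polynomial in $(M,1/\Delta)$. If the rule is polynomial-time, so is its replication test.

\paragraph{Part (ii): from a diagnostic to a descent direction.}
The converse uses the hybrid and boosting arguments credited in the Introduction. Let the diagnostic at resolution $\Delta$ run in time $N$, which is polynomial in $(M,1/\Delta)$. For a function $f$ with values in $[0,K]$, define
\[
Q_f=\{1+(f-P_0f)/K\}P_0\le2P_0 .
\]
To sample from $Q_f$, draw $X\sim P_0$, keep it with probability $f(X)/K$, and otherwise replace it by a fresh draw from $P_0$. The law $Q_q=K^{-1}P_1+(1-K^{-1})P_0$ can be sampled without knowing $q$.

Suppose $d(Q_q,Q_f)\ge\Delta$. Run the diagnostic with $P=Q_q$. For its sample from $P'$, supply $j$ draws from $Q_f$ followed by $N-j$ draws from $Q_q$. The flag probability rises by at least $1/3$ between $j=0$ and $j=N$. Choose $j$ uniformly from $\{1,\dots,N\}$, and fix the random bits and all draws except the one in position $j$. The flag is then a $\{0,1\}$-valued function $h$ of that draw, and $\E(Q_fh-Q_qh)\ge1/(3N)$. With probability at least $1/(6N)$, therefore,
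\[
\operatorname{Cov}_{P_0}(f-q,h)=K(Q_fh-Q_qh)\ge\frac K{6N}\ge\frac1{3N}.
\]
This covariance is a convex combination of $P_0\{(f-q)h\}$ and $P_0\{(f-q)(h-1)\}$. One of these two numbers is then at least $1/(3N)$.

\paragraph{Part (ii): iteration.}
Let $\eta=\min\{\Delta,1/(10N)\}$ and start from $f=1$. In each round, generate independent functions $h$ as above, and form the candidates $v\in\{h,h-1,1,-1\}$. Use fresh draws to estimate each
\[
P_0\{(f-q)v\}=P_0(fv)-P_1v
\]
to within $\eta$. If some estimate is at least $2\eta$, replace $f$ by $f-\eta v$, clipped to $[0,K]$. Otherwise stop.

When the estimates are accurate, each update lowers $P_0(f-q)^2$ by at least $\eta^2$. We may thus cap the number of rounds at $K^2/\eta^2+1$. Take polynomially many candidates and draws per round. By Hoeffding's inequality and the preceding paragraph, with probability at least $1-\Delta$ all estimates are accurate, and every round with $d(Q_q,Q_f)\ge\Delta$ has a candidate whose value exceeds $3\eta$. On this event the final $f$ satisfies $|P_0f-1|\le3\eta$ and $d(Q_q,Q_f)<\Delta$. Hence
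\[
\sup_{g\in\mathcal G}|P_0(fg)-P_1g|\le K\Delta+3\eta\lesssim\Delta .
\]

\paragraph{Conclusion.}
The procedure uses at most $(M/\Delta)^\kappa$ draws and operations, and $f$ can be evaluated at the same cost. Given $n_0\ge n_1$, choose $\Delta$ of order $Mn_1^{-1/\kappa}$ so that at most half of each cohort is used. If this requires $\Delta>1$, the claimed bound is trivial. Let $\bar f$ be the average of $f$ over the $N_0$ unused controls. Give them weights proportional to $f(X_i)$ if $\bar f\ge1/2$, and equal weights otherwise. Then
\[
\|w\|_2\lesssim N_0^{-1/2},\qquad\sum_i|w_i-f(X_i)/N_0|\le3|\bar f-1|.
\]
Each $S(t\mid x)$ is a mixture of the indicators $I(\beta^\top x\le z)$. So \eqref{eq:max}, applied conditionally on $f$, gives $\E\|S_w-S^0\|_\infty\lesssim\Delta+n_1^{-1/2}$. Lemma~\ref{lem:risk} yields a polynomial rate. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We first show that a main-effects Cox model is correlated with a parity of any order.

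\begin{lemma}\label{lem:gap}
Let $X$ be uniform on $\{-1,1\}^k$. Put $\chi=\prod_jX_j$, $\rho=\exp(k^{-1/2}\sum_jX_j)$ and $H(\lambda)=\E(\chi e^{-\lambda\rho})$. There is an absolute constant $\kappa_0$ such that, for all $k\ge1$,
\[
\max_{0\le\lambda\le1}|H(\lambda)|\ge\Delta_k:=2^{-\lceil\kappa_0\sqrt k\rceil}.
\]
\end{lemma}
\begin{proof}
For complex $\zeta$, independence gives $a_\zeta:=\E(\chi\rho^\zeta)=\sinh^k(\zeta/\sqrt k)$. In particular $H'(0)=-a_1\ne0$, so it suffices to treat large $k$. Put
\[
N=\lceil4k^{1/4}\rceil,\qquad x=N+\tfrac12,\qquad\omega=\tfrac\pi2\sqrt k,\qquad\zeta=x+i\omega,
\]
and let $H_N(\lambda)=H(\lambda)-\sum_{j=0}^N(-\lambda)^ja_j/j!$. The Cauchy--Saalsch\"utz formula \citep[\S12.21]{ww} states that, for $N<\operatorname{Re}\zeta<N+1$,
\[
\Gamma(-\zeta)=\int_0^\infty y^{-\zeta-1}\Big\{e^{-y}-\sum_{j=0}^N\frac{(-y)^j}{j!}\Big\}dy .
\]
Substitute $y=\lambda\rho$, multiply by $\chi\rho^\zeta$, and take expectations. This gives
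\begin{equation}\label{eq:mellin}
\int_0^\infty\lambda^{-\zeta-1}H_N(\lambda)\,d\lambda=\Gamma(-\zeta)\,a_\zeta .
\end{equation}

For large $k$ we have $x\le\sqrt k$, and so $|a_\zeta|=\cosh^k(x/\sqrt k)\ge e^{x^2/4}\ge e^{4\sqrt k}$. The identity $|\Gamma(\frac12-i\omega)|^2=\pi/\cosh(\pi\omega)$ and the functional equation of $\Gamma$ give
\[
|\Gamma(-\zeta)|\ge e^{-\pi\omega/2}(x+\omega)^{-N-1}=\exp\{-\tfrac{\pi^2}4\sqrt k-O(k^{1/4}\log k)\}.
\]
Since $\pi^2/4<4$, the right side of \eqref{eq:mellin} has modulus at least $8$ for large $k$.

For large $k$ we also have $|a_j|\le e^{-k}$ for $0\le j\le2N$. Split the integral at $\lambda_0=e^{-4N}$ and at $1$.
\begin{itemize}[leftmargin=1.5em]
\item For $\lambda\ge1$, $|H_N(\lambda)|\le2\lambda^N$. This range contributes at most $4$.
\item For $\lambda\le\lambda_0$, expand $e^{-\lambda\rho}$ through order $2N-1$ and use $\E\rho^{2N}\le e^{2N^2}$. This gives $|H_N(\lambda)|\le\lambda^{N+1}+\lambda^{2N}e^{2N^2}$. This range contributes at most $2+\lambda_0^{N-1/2}e^{2N^2}\le3$.
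\item The middle range contributes at most $\lambda_0^{-x}(\max_{[0,1]}|H|+e^{1-k})$.
\end{itemize}
Therefore $\max_{[0,1]}|H|\ge e^{-4Nx}-e^{1-k}$. The claim follows because $4Nx=O(\sqrt k)$.
\end{proof}

\paragraph{Embedding the parity problem.}
Given an instance of $\Par(M,k)$, let $P_0$ be uniform on $\{-1,1\}^M$. This law satisfies A3. Let $P$ and $P'$ be the laws of $X$ given $B=1$ and given $B=-1$. If $B$ is independent of $X$, then $P=P'$. Otherwise
\[
P=(1+\chi_J/2)P_0,\qquad P'=(1-\chi_J/2)P_0,\qquad Pg-P'g=P_0(\chi_Jg).
\]
Lemma~\ref{lem:gap} with $b=|J|^{-1/2}1_J$ then gives $d(P,P')\ge\Delta_{|J|}\ge\Delta_k$.

Each label has probability $1/2$, so sorting the pairs by label supplies draws from $P$ and $P'$ at constant overhead. A majority vote over a constant number of runs absorbs the small probability of running short of either label. Thus a $\Delta_k$-diagnostic solves $\Par(M,k)$.

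\paragraph{Part (i).}
By Theorem~\ref{thm:equiv}(ii), either premise gives a polynomial-time diagnostic. At resolution $\Delta_M$ it solves $\Par(M,M)$ in time polynomial in $(M,1/\Delta_M)$, which is $e^{O(\sqrt M)}$.

\paragraph{Part (ii).}
Put $L=\log n_1/\log M\ge1$. At the stated sample sizes the rule runs in time polynomial in $n_1$. Hence there is $\kappa_2$, depending only on the rule and $\gamma$, with the following property. For every $k$ with $\Delta_k\ge n_1^{-1/2}$, the embedding combined with the replication test at resolution $\Delta_k$ is computed by a randomized circuit of size at most $n_1^{\kappa_2}$.

Take $k=\lceil(\kappa_2+1)L/c_0\rceil$. Since $L\le\sqrt M/\log M$, we have $k\le\sqrt M$ for large $M$. Suppose that $24\kappa_1\{\Risk(w)+n_1^{-1/2}\}\le\Delta_k$. Then $\Delta_k\ge n_1^{-1/2}$, and by Theorem~\ref{thm:equiv}(i) the circuit solves $\Par(M,k)$. Its size is at most $n_1^{\kappa_2}<M^{c_0k}$, contrary to H2. Consequently
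\[
\Risk(w)>\frac{\Delta_k}{24\kappa_1}-n_1^{-1/2}\ge e^{-\kappa\sqrt L}-e^{-(L/2)\log M}.
\]
For large $M$ the last term is at most half of the preceding one, uniformly in $L\ge1$. Enlarging $\kappa$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{Common steps.}
Write $\nu=\sum_i\widehat w_i\delta_{X_i}-\mathbb P_1$, where $\delta_x$ is a point mass. Every $w\in\mathcal W$ has $\|w\|_2\lesssim n_1^{-1/2}$. Also \eqref{eq:max} gives $\E\sup_t|\mathbb P_1S(t\mid\cdot)-S^0(t)|\lesssim n_1^{-1/2}$. By Lemma~\ref{lem:risk}, it remains to bound $\E\sup_t|\nu S(t\mid\cdot)|$.

Let $\bar q$ be the average of $q(X_i)$ over the $N_0$ controls. Set $w_i^*=q(X_i)/(N_0\bar q)$ if $\bar q\ge1$, and $w_i^*=\{q(X_i)+1-\bar q\}/N_0$ otherwise. Then
\begin{equation}\label{eq:oracle}
w^*\in\mathcal W,\qquad|w_i^*-q(X_i)/N_0|\le K|\bar q-1|/N_0,\qquad\E(\bar q-1)^2\lesssim n_1^{-1}.
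\end{equation}
Suppose $\mathcal H$ is contained in a family $\{V(x)I(Z(x)\le z):z\le\infty\}$ with fixed $V$ and $Z$. Since $P_0(qh)=P_1h$, relations \eqref{eq:cal}, \eqref{eq:max} and \eqref{eq:oracle} give
\begin{equation}\label{eq:imb}
\E\,\Imb(\widehat w)\lesssim\{1+(P_0\|V\|^2)^{1/2}\}\,n_1^{-1/2}.
\end{equation}

\paragraph{Part (i).}
For a class of sets of VC dimension $v$, the expected uniform deviation of an empirical measure of size $n$ is $O(\sqrt{v/n})$ \citep[Theorem 8.3.23]{vershynin}. Half-spaces have VC dimension $M+1$, and intersecting them with a fixed set $\{q>y\}$ does not increase it. Writing $q=\int_0^KI(q>y)\,dy$ and using \eqref{eq:oracle}, we obtain $\E\,\Imb(\widehat w)\lesssim\sqrt{M/n_1}$. Each $S(t\mid\cdot)$ is a mixture of half-space indicators, so $|\nu S(t\mid\cdot)|\le\Imb(\widehat w)$.

\paragraph{Part (ii).}
The bound is trivial if $k=0$, so let $k\ge1$. For every $\lambda\ge0$, the function $s_\lambda(z)=\exp(-\lambda e^z)$ is analytic and bounded by one on $|\operatorname{Im}z|\le\pi/2$. Let $r=\kappa_3\sqrt k$ with $\kappa_3\ge1$. Since $r\sinh(1/r)<\pi/2$, the function $y\mapsto s_\lambda(ry)$ is bounded by one inside the Bernstein ellipse with parameter $e^{1/r}$. Its $j$th Chebyshev coefficient is therefore at most $2e^{-j/r}$ in modulus \citep[Theorem 8.1]{trefethen}.

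Let $p_\lambda(z)$ be the Chebyshev expansion truncated at degree $k$ and evaluated at $z/r$. The $j$th Chebyshev polynomial is at most $(2|y|)^j$ in modulus for $|y|\ge1$. Hence, for all real $z$,
\[
\sup_\lambda|s_\lambda(z)-p_\lambda(z)|\le2re^{-k/r}+5(2|z|/r)^k .
\]
A3 gives $P_0|\beta^\top X|^k\le(\kappa\sqrt k)^k$. For large $\kappa_3$, the right side at $z=\beta^\top X$ thus has $P_0$-mean $O(e^{-c\sqrt k})$. Because $\widehat w_i\le2K/N_0$ and $q\le K$, its expected integral against $|\nu|$ has the same order.

The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence $p_\lambda(\beta^\top x)=v_\lambda^\top h(x)$ with $\|v_\lambda\|\le3(3K)^k$. Also $P_0\|h\|^2\le(\kappa kM)^k$, and $k\le M$. By \eqref{eq:imb},
\[
\E\sup_t|\nu S(t\mid\cdot)|\lesssim e^{-c\sqrt k}+M^{\kappa k}n_1^{-1/2}.
\]
Choose $c_1$ so that $M^{\kappa k}\le n_1^{1/4}$. This gives the stated risk. The basis has $O(n_1^{1/4})$ coordinates, so \eqref{eq:cal} is a convex program of polynomial size.

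\paragraph{Part (iii): the pilot estimator.}
We show that $\E\|\widehat\beta-\beta\|^2\lesssim M/m$. For a pair with covariates $X,X'$, put $W=X-X'$. Given the covariates, the earlier event precedes both censoring times with probability
\[
\pi(X,X')\ge K^{-2}\{1-\exp(-e^{\beta^\top X}/K)\}.
\]
Given that it does, it belongs to the first member with probability $\sigma(\beta^\top W)$, where $\sigma$ is the logistic function. The population loss therefore has zero gradient at $\beta$. Its Hessian at $b$ is $\E\{\pi(X,X')\sigma'(b^\top W)WW^\top\}$.

For unit $v$, A3 gives $\E(v^\top W)^2\ge2/K$ and $\E(v^\top W)^4\lesssim1$. By Cauchy--Schwarz, the event $\{|b^\top W|\le\kappa,\ |\beta^\top X|\le\kappa\}$ carries at least $1/K$ of this second moment when $\kappa$ is large. So the Hessian is at least $cI$ throughout $\|b\|\le K$.

Let $\Xi(r)$ be the largest absolute deviation of the empirical excess loss from its mean over $\|b-\beta\|\le r$. The loss is $1$-Lipschitz in $b^\top D$, and $\E\|D\|^4\lesssim M^2$. Symmetrization and the contraction principle \citep[Theorem 4.12]{lt} give $\E\,\Xi(r)^4\lesssim r^4(M/m)^2$. If $\|\widehat\beta-\beta\|\ge r$, convexity provides a feasible point at distance $r$ from $\beta$ whose empirical excess loss is at most $1/m$. For $r^2\ge\kappa/m$ this forces $\Xi(r)\ge cr^2$. Thus $\Pr(\|\widehat\beta-\beta\|\ge r)\lesssim(M/m)^2r^{-4}$ for such $r$, and integration gives the claim.

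\paragraph{Part (iii): conclusion.}
Put $s(y)=\exp(-e^y)$ and $v=\beta-\widehat\beta$. Times with $\Lambda(t)=0$ contribute nothing, so let $a=\log\Lambda(t)$. Since $s''$ is bounded,
\[
S(t\mid x)=s(a+\widehat\beta^\top x)+s'(a+\widehat\beta^\top x)\,v^\top x+O\{(v^\top x)^2\}
\]
uniformly in $a$. Both $s$ and $s'$ vanish at $+\infty$ and have total variation at most one. Each is therefore a signed mixture of indicators $I(\cdot\le z)$ with total mass at most one. It follows that
\[
\sup_t|\nu S(t\mid\cdot)|\lesssim(1+\sqrt M\|v\|)\,\Imb(\widehat w)+\int(v^\top x)^2\,d|\nu|(x).
\]
Condition on the pilot. By \eqref{eq:imb} with $V(x)=(1,x/\sqrt M)$, the mean of $\Imb(\widehat w)$ is $O(n_1^{-1/2})$. The last term has mean $O(\|v\|^2)$, because $\widehat w_i\le2K/N_0$ and $q\le K$. Averaging over the pilot gives the stated risk.

Finally, $\widehat\beta$ solves a convex program, and only the $N_0+n_1$ observed scores matter as thresholds in \eqref{eq:prog}. The rule is therefore polynomial-time. \qed

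\end{document}
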